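# Universal investment with transaction costs: no-trade sets that are convex in log-ratio coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend Iyengar's universal investment theorem for two-asset markets with proportional transaction costs to any number $m$ of assets. The market sequence is arbitrary, except that ratios of price relatives are bounded. The benchmark is the best policy in hindsight that keeps the log-ratio coordinates of the portfolio in a closed convex set by moving to the nearest point of that set. For $m=2$ these are the interval policies. We construct one policy whose log wealth after $n$ periods falls short of the benchmark by at most $o(n)$, uniformly over all such sets. For $m=2$ the shortfall is $O(\log n)$. For $m\ge3$ and sets in a fixed ball it is $O(n^{\gamma}\log^2 n)$, where $\gamma=(2m-5)/(2m-3)$. This exponent is optimal once the radius of the ball and the bound on price moves exceed an explicit function of the costs. In contrast, with four assets and small equal costs, no policy is universal against cheapest-trade correction to sets that are convex in the portfolio weights.

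## 1 Introduction

A universal investment policy matches, on every market sequence, the growth rate of the best policy chosen in hindsight from a given class. The shortfall in log wealth is called the regret. Cover (1991) constructed a universal policy for the constant rebalanced portfolios, Ordentlich and Cover (1998) found the optimal regret, and Blum and Kalai (1999) added proportional transaction costs. Under such costs, however, it is better to trade only when the portfolio leaves a no-trade set (Taksar et al., 1988; Davis and Norman, 1990).

Iyengar (2005) proved a universal result for no-trade intervals in two-asset markets. He assumed that the best interval in hindsight neither collapses nor approaches the boundary. He left the case of more assets open, and suggested that convex no-trade sets would admit a universal result.

Later work with costs includes semiconstant rebalancing (Kozat and Singer, 2011), threshold policies in IID markets (Vanli et al., 2016), and the learning of trading bands in parametric diffusions (Lee, 2026). Without costs, Wong (2015) and Cuchiero et al. (2019) treat nonparametric families of portfolios that are functions of an observed state, and Zhang et al. (2026) treat portfolio sequences of small variation. A no-trade policy is of neither kind: its portfolio can depend on the entire past and can move by a constant amount in every period. Bhatia and Sridharan (2020) bound the regret of learning with dynamics by general complexity and stability terms, which must then be estimated for the class at hand. We know of no earlier individual-sequence result for a nonparametric class of no-trade sets.

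In this paper we define convexity and nearest points in log-ratio coordinates, in which the market acts by translation. We assume bounded ratios of price relatives, as Iyengar does, and prove three results.

- **Theorem 2.** For any number $m$ of assets, one policy is universal against all closed convex no-trade sets, including unbounded and lower-dimensional ones. For $m=2$ its regret is $O(\log n)$, with no condition on the best interval. For $m\ge3$ and sets in a fixed ball its regret is $O(n^\gamma\log^2n)$, where
$$\gamma=\frac{2m-5}{2m-3}.$$
- **Theorem 3.** For $m\ge3$, every policy has worst-case regret at least of order $n^\gamma$ against these bounded sets, provided the radius and the permitted price moves exceed the logarithmic bid-ask spread. The optimal exponents for three, four and five assets are then $1/3$, $3/5$ and $5/7$.
- **Theorem 4.** Suppose instead that the set is convex in the weights and is reached by the cheapest trade. Then, for four assets and small equal costs, a one-parameter family of segments already forces linear regret.

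The proof in Iyengar (2005) shows that nearby intervals generate nearby portfolios for all time. The corresponding estimate in higher dimensions, which goes back to Moreau (1977), lets sets at distance $\delta$ generate portfolios $\sqrt{n\delta}$ apart. A $\delta$-net of convex sets has log size of order $\delta^{-(m-2)/2}$ (Bronshtein, 1976), so these two estimates give nothing for $m\ge4$. We approximate trajectories instead of sets. The main new step is Lemma 2: to follow a trajectory, one needs to know the set accurately only where its boundary contains a long, nearly straight piece, and there are few such places.

Section 2 describes the model and recalls the two-asset theorem. Section 3 constructs the universal policy, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2 Market model

There are $m\ge2$ assets, and we put $k=m-1$. Products, quotients, exponentials and logarithms of vectors are taken coordinatewise. Both $x\cdot y$ and $\langle x,y\rangle$ denote the Euclidean inner product, and $|\cdot|$ denotes its norm.

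Let $\mathcal Y=\{y\in\mathbb R^m:\sum_iy(i)=0\}$, let $\Pi$ be the orthogonal projection onto $\mathcal Y$, and let $\mathbb B$ be the unit ball of $\mathcal Y$. A point $y\in\mathcal Y$ is the vector of log-ratio coordinates (Aitchison, 1986) of the portfolio
$$\phi(y)=e^y\Big/\sum_ie^{y(i)}.$$
In period $t$ the market reveals price relatives $x_t\in(0,\infty)^m$. They carry the portfolio $\phi(y)$ to $\phi(y+r_t)$, where $r_t=\Pi\log x_t$.

**Assumption 1** *There is $R>0$ such that $|r_t|\le R$ for all $t$.*

For $m=2$ this is equivalent to Assumption 1 of Iyengar (2005).

Trades in asset $i$ are charged at the rate $\lambda_i\in[0,1)$. Moving one dollar from portfolio $b$ to portfolio $z$ leaves $w=w(b,z)$ dollars, where
$$\sum_i\lambda_i|wz(i)-b(i)|=1-w.\tag{1}$$
Let $\mathcal C$ be the set of vectors $c$ with $c(i)=1\pm\lambda_i$. Equation (1) says that $\max_{c\in\mathcal C}c\cdot(wz-b)=0$, so
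$$w(b,z)=\min_{c\in\mathcal C}\frac{c\cdot b}{c\cdot z}.\tag{2}$$

The investor starts with one dollar in $b_1=\phi(0)$. A *policy* chooses a long-only portfolio $z_t$ as a function of $x_1,\dots,x_{t-1}$. Then $b_{t+1}=z_tx_t/(z_t\cdot x_t)$, and the wealth after $n$ periods is
$$S_n=\prod_{t=1}^nw(b_t,z_t)\,(z_t\cdot x_t).$$
We write $S_n(y)$ for the wealth when $z_t=\phi(y_t)$.

By (2), dollar holdings $h$ can be traded to a multiple $\kappa h'$ with $\kappa\ge1$ exactly when $c\cdot h'\le c\cdot h$ for all $c\in\mathcal C$. These inequalities can be added. Hence, if the initial dollar is divided among policies $\pi_i$ in proportions $p_i$, the policy that holds their pooled portfolio satisfies
$$S_n\ge\sum_ip_iS_n^{\pi_i}.\tag{3}$$

Let $\mathcal K$ be the class of nonempty closed convex subsets of $\mathcal Y$, and $\mathcal K_\rho$ the class of those contained in $\rho\mathbb B$. Let $P_K$ be the nearest-point map onto $K$. A *trajectory* of $K$ is a sequence with
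$$y_1\in K,\qquad y_{t+1}=P_K(y_t+r_t).$$
Since $P_K$ is nonexpansive, $|y_{t+1}-y_t|\le R$. The *convex policy* $K$ holds $z_t=\phi(y_t)$ along the trajectory with $y_1=P_K(0)$. Its wealth is denoted by $S_n^K$.

For $m=2$ the space $\mathcal Y$ is a line, and the convex policies are the interval policies. No-trade intervals of weights that touch $0$ or $1$ correspond to unbounded $K$. The result we improve is the following.

**Theorem 1 (Theorem 2 in Iyengar (2005))** *Let $m=2$ and let Assumption 1 hold. Suppose that the end points of the best interval in hindsight eventually stay bounded away from $0$, from $1$ and from each other. Then the wealth $S_n$ of the uniform mixture of interval policies and the wealth $S_n^*$ of the best interval satisfy $\liminf_n\frac1n\log(S_n/S_n^*)\ge0$.*

## 3 Universal investment in multi-asset markets

Throughout this section Assumption 1 holds and $n\ge3$ is a horizon. The letter $C$ denotes constants that depend only on $m$, the costs, $R$ and, where it appears, $\rho$.

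We first construct small families of non-anticipating sequences that follow every trajectory, and then combine them into a policy. The starting point is a discrete form of Moreau's estimate.

**Lemma 1** *Let $K,D\in\mathcal K$, $y\in K$, $v\in D$ and $|r|\le R$. Put $y'=P_K(y+r)$, $v'=P_D(v+r)$ and $\nu=v+r-v'$. Then $|\nu|\le R$,*
$$|y'-v'|^2\le|y-v|^2+2R\operatorname{dist}(v',K)+2\langle y'-v',\nu\rangle,$$
*and $\langle y'-v',\nu\rangle\le R\operatorname{dist}(y',D)$.*

**Proof:** Put $\mu=y+r-y'$. Since $y\in K$ and $v\in D$, we have $|\mu|,|\nu|\le R$. Expanding $y-v=(y'-v')+(\mu-\nu)$ gives
$$|y'-v'|^2\le|y-v|^2+2\langle v'-y',\mu\rangle+2\langle y'-v',\nu\rangle.$$
The vector $\mu$ is an outer normal to $K$ at $y'$. Therefore $\langle v'-y',\mu\rangle\le\langle v'-P_Kv',\mu\rangle\le R\operatorname{dist}(v',K)$. The same argument applies to $\nu$. ■

A *rule* is a sequence $v_1,\dots,v_n\in\mathcal Y$ in which $v_t$ is a function of $x_1,\dots,x_{t-1}$. A *script* is a list of dated points $(t_1,p_1),\dots,(t_N,p_N)$ with $1=t_1\le\dots\le t_N\le n$.

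Each script defines a rule. Let $D_t$ be the convex hull of the points dated $t$ or earlier. If some point is dated $t$, then $v_t$ is the last such point. Otherwise $v_t=P_{D_{t-1}}(v_{t-1}+r_{t-1})$. The device of indexing predictors by their corrections is borrowed from Ben-David et al. (2009).

**Lemma 2** *Let $m\ge3$, $K\in\mathcal K_\rho$ and $1/n\le\epsilon\le1$. For every market sequence and every trajectory $y$ of $K$, there is a script with points in $K$ and of length at most*
$$C\,n^{1-2/k}\,\epsilon^{-(2-2/k)}\log n$$
*whose rule satisfies $|v_t-y_t|\le\epsilon$ for all $t\le n$.*

**Remark 1** *The proof passes to an outer parallel body, as in Dudley (1974). The principle that a convex boundary has few long straight pieces goes back to Ewald et al. (1970).*

**Proof:** Put $\delta=(\epsilon/n)^{2/k}$ and begin the script with $(1,y_1)$. At date $t\ge2$ compute
$$v'=P_{D_{t-1}}(v_{t-1}+r_{t-1}),\qquad\nu=v_{t-1}+r_{t-1}-v',$$
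and proceed as follows.

(a) If $|y_t-v'|\ge\epsilon/2$ and $\langle y_t-v',\nu\rangle>R\delta$, list a maximizer $y^*$ of $\langle\cdot,\nu\rangle$ over $K$, and then list $y_t$. Call this an *enlargement*.

(b) Otherwise, if $|y_t-v'|>\epsilon$, list $y_t$. Call this a *reset*.

(c) Otherwise list nothing.

Then $D_t\subseteq K$ and $|v_t-y_t|\le\epsilon$ at all dates.

To count resets, let $\psi_t=\max\{|y_t-v_t|^2,\epsilon^2/4\}$. Outside case (a), Lemma 1 gives
$$\max\{|y_t-v'|^2,\epsilon^2/4\}\le\psi_{t-1}+2R\delta.$$
At a reset, $\psi_t$ is smaller than the left side by at least $3\epsilon^2/4$. At an enlargement and at date $1$, $\psi_t$ takes its least possible value. There are therefore at most $Cn\delta/\epsilon^2$ resets.

Now consider an enlargement at date $t$. Define the height of a point $p$ to be $\langle p-v',\nu/|\nu|\rangle$. All points of $D_{t-1}$ have height at most $0$, and $y_t$ has height greater than $\delta$. The largest height in $K$ is the height $h\in(\delta,2\rho]$ of $y^*$.

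The set $D_t$ contains the segment $\Sigma$ joining $(v'+y^*)/2$ to $(y_t+y^*)/2$. This segment has length at least $\epsilon/4$, and all its points have height at least $h/2$. Put
$$\Gamma=\{p\in\rho\mathbb B:\langle p,\nu/|\nu|\rangle>\rho-h/2\},\qquad Z_t=\Sigma+\Gamma.$$
The cap $\Gamma$ contains an open ellipsoid with one semi-axis $h/8$ and $k-1$ semi-axes $\sqrt{h\rho}/2\ge h/8$. Its projection along any direction therefore has $(k-1)$-volume at least $h\cdot h^{(k-2)/2}/C$. Projecting along $\Sigma$ gives
$$\operatorname{vol}Z_t\ge\epsilon h^{k/2}/C.\tag{4}$$

Every point of $Z_t$ lies in $D_t+\rho\mathbb B$ and has height greater than $\rho$, so it lies outside $D_{t-1}+\rho\mathbb B$. Thus the sets $Z_t$ belonging to different enlargements are disjoint. The largest height in $K+\rho\mathbb B$ is $\rho+h$, so $Z_t$ lies inside that body and within distance $h$ of its boundary.

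The points of a convex body within distance $2g$ of its boundary have volume at most $2g$ times its surface area. The surface area of $K+\rho\mathbb B$ is at most that of $2\rho\mathbb B$. By (4), the number of enlargements with $g<h\le2g$ is therefore at most $C\epsilon^{-1}g^{1-k/2}$.

Sum over the $O(\log n)$ values $g=2^i\delta<2\rho$, $i\ge0$, and recall that $k\ge2$. There are at most $C\epsilon^{-1}\delta^{1-k/2}\log n$ enlargements. The lemma follows because
$$\epsilon^{-1}\delta^{1-k/2}=n\delta\epsilon^{-2}=n^{1-2/k}\epsilon^{-(2-2/k)}.$$
■

For unbounded sets we replace the volume argument by the following lemma.

**Lemma 3** *For every $\eta>0$ there is $n_0=n_0(k,R,\eta)$ with the following property. If $n\ge n_0$ and $y_1,\dots,y_n\in\mathcal Y$ has steps of length at most $R$, then there is a set $I$ of at most $\eta n+1$ dates such that every $y_t$ is within $\eta$ of $\operatorname{conv}\{y_s:s\in I\}$.*

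**Proof:** Start with $I=\{1\}$. While some $y_t$ is farther than $\eta$ from the current hull, choose a unit vector $\nu$ that separates it from the hull with margin $\eta$. Add to $I$ a date $s$ that maximizes $\langle\nu,y_s\rangle$, and mark it with $\nu_s=\nu$. Put $\nu_s=0$ at unmarked dates. By construction,
$$\langle\nu_t,y_s-y_t\rangle\le0\quad\text{for all }s,t,\tag{5}$$
$$\langle\nu_s-\nu_t,y_s-y_t\rangle\ge\eta\quad\text{for all marked }s\ne t.\tag{6}$$

Suppose that for arbitrarily large $n$ some path receives more than $\eta n$ marks. Extend the sequence $(y_{t+1}-y_t,\nu_t)$ by zeros to all $t\in\mathbb Z$, and shift it by a uniform random date in $\{1,\dots,n\}$. The space of such sequences is compact. Conditions (5) and (6) are closed and shift invariant, and being marked is both an open and a closed condition.

Take a weak limit and then a suitable ergodic component. We obtain a stationary ergodic sequence that satisfies (5) and (6) almost surely and has $\mathbf P(\nu_0\ne0)>0$. Normalize its path by $y_0=0$.

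Let $T$ be the support of the law of $\nu_0$, and let $\mathcal Y_0$ be its linear span. Almost surely the $\nu_t$ form a dense subset of $T$. The convex hull of $0$ and the $\nu_t$ then has the same closure as $\operatorname{conv}(T\cup\{0\})$, and hence the same relative interior. Fix a basis $u_1,\dots,u_l$ of $\mathcal Y_0$ in this deterministic relative interior. By (5), the stationary random variables
$$g_i(t)=\sup_s\langle u_i,y_s-y_t\rangle\ge0$$
are almost surely finite.

For $M$ large, the ergodic theorem gives infinitely many marked dates with $\max_ig_i(t)\le M$. Since $g_i(t)=g_i(0)-\langle u_i,y_t\rangle$, the projections of the corresponding $y_t$ onto $\mathcal Y_0$ are bounded. Two of them are less than $\eta/2$ apart. This contradicts (6), because all marks are unit vectors in $\mathcal Y_0$. ■

**Lemma 4** *There is a constant $C_0$ such that every trajectory $y$ has a translate $y'$ with $\max_{t\le n}|y'_t|\le C_0n$ and $|\log S_n(y)-\log S_n(y')|\le C$. The translate is a trajectory of the translated set.*

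**Proof:** Put $M=2Rn+\log n$. Raise every coordinate of $y_1$ that is below $\max_iy_1(i)-M$ to that level, and apply $\Pi$ to obtain $y'_1$. Put $y'_t=y_t+y'_1-y_1$. Then $|y'_t|\le\sqrt m\,M+Rn$.

Suppose $|p-y_1|\le Rn$. Each raised coordinate has weight at most $1/n$ in both $\phi(p)$ and $\phi(p+y'_1-y_1)$, and the other weights are in the same proportions. Hence the portfolios of $y$ and $y'$, before and after each trade, differ by $O(1/n)$. By (2) and Assumption 1, the functions $\log w(b,z)$ and $\log(z\cdot x_t)$ are uniformly Lipschitz on the simplex. Summing over $t$ proves the claim. ■

A finite set $F$ of rules is an *$\epsilon$-cover* of a class of trajectories if the following holds: for every market sequence satisfying Assumption 1 and every trajectory $y$ in the class, some $f\in F$ has $\max_{t\le n}|f_t-y_t|\le\epsilon$. This is a sequential cover in the spirit of Rakhlin et al. (2015).

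**Lemma 5** *Let $\mathcal T$ be the class of trajectories with $\max_{t\le n}|y_t|\le C_0n$.*

*(a) For $0<\eta\le1/100$ and all sufficiently large $n$, the class $\mathcal T$ has a $C\eta^{1/4}$-cover with $\log|F|\le C\eta^{1/4}n$.*

*(b) If $m=2$, the class $\mathcal T$ has a $(1/n)$-cover with $\log|F|\le C\log n$.*

*(c) If $m\ge3$ and $2/n\le\epsilon\le1$, the trajectories of sets in $\mathcal K_\rho$ have an $\epsilon$-cover with $\log|F|\le Cn^{1-2/k}\epsilon^{-(2-2/k)}\log^2n$.*

**Proof:** (a) Take $I$ from Lemma 3. Put $\ell=\lceil\eta^{-1/2}\rceil$ and add to $I$ the dates $1,1+\ell,1+2\ell,\dots$ up to $n$. For large $n$ the resulting set $I'$ has $N\le3\sqrt\eta\,n$ elements. For $s\in I'$, round $y_s$ to a point $\bar y_s$ within distance $\eta$, on a fixed lattice of mesh comparable to $\eta$.

The script lists all the $\bar y_s$ at date $1$, and then lists $\bar y_t$ at each date $t=1,1+\ell,\dots$. Every point of its hull is within $\eta$ of $K$, and every $y_t$ is within $2\eta$ of the hull. By Lemma 1,
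$$|v_t-y_t|^2\le\eta^2+6R\eta\ell\le C\sqrt\eta.$$

The script is determined by $I'$, by $\bar y_1$, and by the successive differences of the $\bar y_s$. Across a gap of $g$ dates there are at most $(Cg/\eta)^k$ possible differences. By the arithmetic-geometric mean inequality, the number of scripts for a given $N$ is at most
$$\binom nN\Big(\frac{Cn}{\eta}\Big)^k\Big(\frac{Cn}{\eta N}\Big)^{kN}.$$
For large $n$, the sum over $N\le3\sqrt\eta\,n$ has logarithm at most $C\sqrt\eta\log(1/\eta)\,n\le C\eta^{1/4}n$.

(b), (c) Round the points of a script to a lattice with error at most $\beta=n^{-3}/(1+4R)$. The hulls move by at most $\beta$ in Hausdorff distance. By Lemma 1, the squared distance between the original and the rounded rule never exceeds $\beta^2+4R\beta n\le n^{-2}$. There are at most $n^{CN}$ rounded scripts of length at most $N$ with points in a ball of radius $Cn$.

For (c), round the scripts given by Lemma 2 with $\epsilon/2$. For (b), round the script that lists $\min_ty_t$, $\max_ty_t$ and $y_1$ at date $1$. Its hull lies in $K$ and contains every $y_t$, so before rounding it reproduces $y$ exactly. ■

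**Lemma 6** *Let $\epsilon_j=2^{-j}\epsilon_0$ for $0\le j\le J$. Suppose that a class of trajectories has $\epsilon_j$-covers $F_j$ with $\log|F_j|\le H_j$, where $0<H_0\le\dots\le H_J$. Then there is a policy $\pi$ such that, for every market sequence and every $y$ in the class,*
$$\log\frac{S_n(y)}{S_n^\pi}\le H_0+C\Big(n\epsilon_0^2+n\epsilon_J+\sum_{j=1}^J\epsilon_j\sqrt{nH_j}\Big).$$

**Remark 2** *We adapt the chaining algorithm of Gaillard and Gerchinovitz (2015). Costs make the reward nonsmooth and dependent on two consecutive decisions. We handle the first difficulty by (2), and the second by slowly moving weights, as in Anava et al. (2015).*

**Proof:** Let $\Phi(y)=\log\sum_ie^{y(i)}$. Put $r_0=0$, and give all sequences the value $0$ at date $0$. By (2), $\log S_n(y)=\sum_tG_t(y_{t-1},y_t)$, where
$$G_t(y,y')=\min_{c\in\mathcal C}\big[\Phi(y+r_{t-1}+\log c)-\Phi(y+r_{t-1})-\Phi(y'+\log c)+\Phi(y'+\log x_t)\big].$$
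The gradient and Hessian of $\Phi$ are bounded, so $G_t$ is $C$-Lipschitz. Moreover, at any $Y\in\mathcal Y^2$, the gradient $g$ of a minimizing branch satisfies $|g|\le C$ and
$$G_t(Y')-G_t(Y)\le\langle g,Y'-Y\rangle+C|Y'-Y|^2\quad\text{for all }Y'.\tag{7}$$

For $j\ge1$ and a pair $i=(f,f')\in F_j\times F_{j-1}$, put $\Delta_t^{j,i}=f_t-f'_t$ if this vector has norm at most $3\epsilon_j$, and $\Delta_t^{j,i}=0$ otherwise. For each $f^0\in F_0$ define the rule
$$\hat y_t=f^0_t+\sum_{j=1}^J\sum_ip_t^j(i)\Delta_t^{j,i},$$
where the probability vectors $p^j_t$ are chosen as follows. Let $g_t$ be the vector in (7) at $(\hat y_{t-1},\hat y_t)$, and put
$$a_t^j(i)=\big\langle g_t,(\Delta_{t-1}^{j,i},\Delta_t^{j,i})\big\rangle.$$
Then $|a_t^j(i)|\le C_1\epsilon_j$ for a constant $C_1$. Start with uniform $p_1^j$ and update by
$$p_{t+1}^j(i)\propto p_t^j(i)\exp\big(\eta_ja_t^j(i)/(C_1\epsilon_j)\big),\qquad\eta_j=\sqrt{H_j/n}.$$

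For $N$ experts with gains in $[-1,1]$, exponential weighting at rate $\eta$ has regret at most $(\log N)/\eta+\eta n/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence, for every $i^*$,
$$\sum_t\Big(a_t^j(i^*)-\sum_ip_t^j(i)a_t^j(i)\Big)\le C\epsilon_j\sqrt{nH_j}.\tag{8}$$
Differentiating one update with respect to its rate also gives $\|p_t^j-p_{t-1}^j\|_1\le\eta_j$.

Given $y$, choose $f^j\in F_j$ within $\epsilon_j$ of it, and put $i_j=(f^j,f^{j-1})$. These pairs are never truncated, so $f_t^J=f_t^0+\sum_j\Delta_t^{j,i_j}$. Also $|f^J_t-\hat y_t|\le6\epsilon_0$. Apply (7), replacing $p_{t-1}^j$ by $p_t^j$ in the linear term. This gives
$$G_t(f^J_{t-1},f^J_t)-G_t(\hat y_{t-1},\hat y_t)\le\sum_{j=1}^J\Big(a_t^j(i_j)-\sum_ip_t^j(i)a_t^j(i)+C\epsilon_j\eta_j\Big)+C\epsilon_0^2.$$
Sum over $t$ and use (8). Replacing $f^J$ by $y$ costs at most $Cn\epsilon_J$. Finally, divide the initial dollar equally among the $|F_0|$ rules $\hat y$. By (3) this costs at most $H_0$. ■

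The main result follows by combining these lemmas.

**Theorem 2** *For every $m\ge2$ and all costs $\lambda_i\in[0,1)$ there is a policy $\widehat\pi$ whose wealth $\widehat S_n$ has the following properties, for all $R,\rho>0$, all market sequences satisfying Assumption 1, and all $n\ge3$.*

*(a) There are numbers $\omega_n\to0$, depending only on $m$, the costs and $R$, such that*
$$\sup_{K\in\mathcal K}\frac1n\log\frac{S_n^K}{\widehat S_n}\le\omega_n.$$

*(b) If $m=2$, then $\sup_{K\in\mathcal K}\log(S_n^K/\widehat S_n)\le C\log n$.*

*(c) If $m\ge3$, then*
$$\sup_{K\in\mathcal K_\rho}\log\frac{S_n^K}{\widehat S_n}\le Cn^{\gamma}\log^2n,\qquad\gamma=\frac{2m-5}{2m-3}.$$

**Remark 3** *The policy is not told $n$, $R$ or $\rho$. Part (b) gives the conclusion of Theorem 1, for $\widehat\pi$, with no hypothesis on the best interval.*

**Proof:** First suppose that $n$, $R$ and $\rho$ are known. Lemmas 4 and 5(a), together with Lemma 6 for $J=0$, give for each $\eta$ and all large $n$ a policy with regret at most $C\eta^{1/4}n+C$ against $\mathcal K$. When $m=2$, using Lemma 5(b) instead gives regret at most $C\log n$.

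For (c), take $\epsilon_0=n^{-1/(2k-1)}$ and choose $J$ with $2/n\le\epsilon_J<4/n$. Note that $\gamma=1-2/(2k-1)$, so $n\epsilon_0^2=n^\gamma$. By Lemma 5(c) we may take
$$H_j=C\,2^{j(2-2/k)}\,n^\gamma\log^2n.$$
Then $\epsilon_j\sqrt{nH_j}\le C\,2^{-j/k}n^\gamma\log n$, which is summable in $j$. Lemma 6 gives regret at most $Cn^\gamma\log^2n$.

Now let $R$ and $\rho$ range over the positive integers, $n$ over all horizons, and $\eta$ over the numbers $1/i$ with $i\ge100$. Each of the policies above stops trading after its horizon. Define $\widehat\pi$ by pooling them all, with weights proportional to $(nR\rho i)^{-2}$. By (3), this adds at most $2\log(nR\rho i)+C$ to each bound. Parts (b) and (c) follow. Part (a) follows on letting $n\to\infty$ and then $i\to\infty$. ■

**Corollary 1** *In any stochastic market that satisfies Assumption 1 almost surely,*
$$\liminf_n\frac1n\log\widehat S_n\ \ge\ \sup_{K\in\mathcal K}\ \liminf_n\frac1n\log S_n^K\quad\text{a.s.}$$

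**Proof:** Apply Theorem 2(a) to each sample path. ■

## 4 Limits of universal investment

We first show that the exponent $\gamma$ cannot be lowered. Define the logarithmic spread
$$\Lambda=\Big(\sum_i\log^2\frac{1+\lambda_i}{1-\lambda_i}\Big)^{1/2}.$$

**Theorem 3** *Let $m\ge3$ and $R,\rho>\Lambda$. There is $c_*>0$ such that, for all large $n$ and every policy $\pi$, some market sequence with $|r_t|\le R$ and some $K\in\mathcal K_\rho$ satisfy*
$$\log(S_n^K/S_n^\pi)\ge c_*n^\gamma.$$

**Remark 4** *We hide one sign in each of about $\epsilon^{-(2k-3)}$ edges of a polytope, and extract constant regret from each edge in about $\epsilon^{-2}$ periods. Holdings are valued at bid and ask prices, as in Jouini and Kallal (1995). Wealth is summed over outcomes, as in Shtarkov (1987) and Ordentlich and Cover (1998).*

**Proof:** Fix $\theta\in(0,1/4]$ with $\Lambda+3\theta<\min\{R,\rho\}$. The constants in $O(\cdot)$, and the positive constants $c_0,\dots,c_3$, depend only on $m$, the costs and $\theta$. We take $\eta$ small, and then $\epsilon$ small compared with $\eta$. The notation $o(1)$ refers to $\epsilon\to0$.

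*Step 1: the sets.* Let $\mathbf e\in\mathcal Y$ be the unit vector that is constant and positive on assets $1,2$, and constant and negative on the others. Let $\mathbf f=(1,-1,0,\dots,0)/\sqrt2$. Let $U$ be the orthogonal complement of $\mathbf e$ and $\mathbf f$ in $\mathcal Y$, of dimension $k-2$.

Let $c^+\in\mathcal C$ equal $1-\lambda_i$ on assets $1,2$ and $1+\lambda_i$ on the others, and let $c^-$ make the opposite choices. Put $s^\pm=\Pi\log c^\pm$. Then $|s^--s^+|\le\Lambda$ and $\langle s^--s^+,\mathbf e\rangle\ge0$. Choose $v_0\in\{-\theta,\theta\}$ with
$$v_0+\langle s^-,\mathbf f\rangle\ne0.\tag{9}$$

A *site* is a pair $j=(v,u)$ with $|v|,|u|\le\eta$, where $v\in4\epsilon\mathbb Z$ and $u$ lies in a cubic lattice of mesh $4\epsilon^2$ in $U$. For fixed $\eta$, the number $N$ of sites is of order $\epsilon^{-(2k-3)}$. Given signs $\sigma_j=\pm1$, put
$$Y_j^-=(v_0+v)\mathbf f,\qquad Y_j^+=Y_j^-+s^--s^++u+(\theta-\epsilon^2v^2-|u|^2)\mathbf e,$$
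$$\nu_j=\mathbf e+2\epsilon^2v\,\mathbf f+2u,\qquad\beta_j=\sigma_j\epsilon^3-2\epsilon^2v,\qquad d_j=\mathbf f+\beta_j\mathbf e.$$
Direct calculation gives
$$\langle\nu_j,d_j\rangle=\sigma_j\epsilon^3,\qquad\langle\nu_j,Y_i^+-Y_j^+\rangle=-\epsilon^2(v_i-v_j)^2-|u_i-u_j|^2.\tag{10}$$

Let $K_\sigma$ be the convex hull of the *floor* $\{\tau\mathbf f:|\tau|\le2\theta\}$ and the *edges* $\{Y_j^++\tau d_j:|\tau|\le\epsilon\}$. Then $0\in K_\sigma$ and $K_\sigma\in\mathcal K_\rho$. The $\mathbf e$-component is $0$ on the floor and at least $\theta-O(\eta)$ on the edges.

*Step 2: the market at one site.* Fix a site $j$ and drop its index where possible. At each level $a\in\{+,-\}$ the market has two moves, $+$ and $-$. The move made becomes the next level. Put $t_+=\theta$, $t_-=2\theta$, and
$$g^a=(Y^++s^+)-(Y^a+s^a)+\theta(\mathbf e+2u)=t_a\mathbf e+O(\eta).$$
The vector $g^a$ is orthogonal to $\mathbf f$, so its first two coordinates are equal.

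The coordinates of $\mathbf e$ take two values, and $t_a>0>t_a-3\theta$. Hence there are $q_a,q'_a>0$ with
$$q_a\exp(t_a\mathbf e)+q'_a\exp((t_a-3\theta)\mathbf e)=\mathbf 1.$$
Define the positive vectors
$$X^{a+}=q_a\exp(g^a+2\theta\epsilon^2v\,\mathbf f),\qquad X^{a-}=\mathbf 1-q_a\exp(g^a).$$
The first two coordinates of $X^{a-}$ are equal, and
$$X^{a-}=q'_a\exp((t_a-3\theta)\mathbf e)+O(\eta),\qquad X^{a+}+X^{a-}=\mathbf 1+O(\eta\epsilon^2).\tag{11}$$

The move $a'$ from level $a$ has price relatives $x^{aa'}=X^{aa'}c^a/c^{a'}$. The translations $r^{aa'}=\Pi\log x^{aa'}$ have norm at most $\Lambda+2\theta+O(\eta)\le R$, and
$$Y^a+r^{a+}=Y^++\theta\nu,\qquad Y^a+r^{a-}=Y^--\theta\mathbf e+O(\eta).\tag{12}$$
The last error term is orthogonal to $\mathbf f$. None of these moves depends on $\sigma$.

*Step 3: the trajectory.* Suppose the state of $K_\sigma$ is $Y^-+\tau\mathbf f$ at level $-$, or $Y^++\tau d$ at level $+$, with $|\tau|\le3\epsilon/4$. We claim that the next state has the corresponding form for the new level, with parameter
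$$\tau'=\tau\ \text{ after }-,\qquad\tau'=\tau+\theta\sigma_j\epsilon^3+O(\epsilon^5)\ \text{ after }+.\tag{13}$$

After the move $-$, the uncorrected point is $Y^-+\tau\mathbf f+\mu$, where $\mu=-\theta\mathbf e+O(\eta)$ is orthogonal to $\mathbf f$. The functional $\langle\mu,\cdot\rangle$ vanishes on the floor and is negative on the edges. So the nearest point of $K_\sigma$ is $Y^-+\tau\mathbf f$.

After the move $+$, the uncorrected point is $Y^++\theta\nu+\tau\mathbf f$ or $Y^++\theta\nu+\tau d$. We have $\langle\mathbf f,d\rangle=1$ and $|d|^2=1+O(\epsilon^4)$. By (10), the projection onto the line through edge $j$ is $y'=Y^++\tau'd$, with $\tau'$ as in (13).

The residual $\mu$ is orthogonal to $d$. Its $\mathbf e$-component is $\alpha=\theta+O(\epsilon^3)$, and its $U$-component is $2\theta u$. Hence
$$\mu/\alpha=\mathbf e-\beta_j\mathbf f+(2\theta/\alpha)u=\nu_j-\sigma_j\epsilon^3\mathbf f+\zeta,\qquad\zeta\in U,\quad|\zeta|=O(\epsilon^3).$$
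It remains to check that $\langle\mu,p-y'\rangle\le0$ for all $p\in K_\sigma$. This holds on edge $j$ by orthogonality, and on the floor because $\mu=\theta\mathbf e+O(\eta)$.

For $p$ on an edge $i\ne j$, put $A=|v_i-v_j|/\epsilon$ and $B=|u_i-u_j|/\epsilon^2$. Using (10) and $|\langle\mu/\alpha,d_i\rangle|=|\beta_i-\beta_j|\le2\epsilon^3(1+A)$, we obtain
$$\langle\mu/\alpha,p-y'\rangle\le\epsilon^4\,(-A^2-B^2+3A+B+2).$$
Each of $A$ and $B$ is either $0$ or at least $4$, and they are not both $0$. The right side is therefore negative, which proves (13). In particular, the motion at site $j$ depends on $\sigma$ only through $\sigma_j$.

*Step 4: wealth.* At level $a$, assign to holdings $h$ the value $V=c^a\cdot h$. This is within a constant factor of the wealth, and by (2) trading cannot increase it. If $h$ is held after trading, the move $a'$ produces the value $X^{aa'}\cdot(c^ah)$. By (11), the two possible next values of any policy satisfy
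$$V^++V^-\le(1+O(\eta\epsilon^2))V.\tag{14}$$

The trades of $K_\sigma$ preserve $V$. To see this, note that after the move $\pm$ it trades from $b=\phi(y'+\mu)$ to $z=\phi(y')$, where $y'$ is its new state and $\mu=\pm\theta\mathbf e+O(\eta)$. The ratios $b(i)/z(i)$ form two clusters of width $O(\eta)$ separated by a fixed gap. One cluster belongs to assets $1,2$ and the other to the remaining assets.

The number $w_0=(c^\pm\cdot b)/(c^\pm\cdot z)$ is an average of these ratios with weights bounded below, so it lies between the clusters. It follows that $(c-c^\pm)\cdot(b-w_0z)\ge0$ for every $c\in\mathcal C$. By (2), $w(b,z)=w_0$, as required.

Consequently, from state $y$ at level $a$, the move $a'$ multiplies the value of $K_\sigma$ by $X^{aa'}\cdot\phi(y+s^a)$.

*Step 5: one block.* Put $L=\lfloor\epsilon^{-2}\rfloor$ and start at $Y^-_j$, at level $-$. By (13), $|\tau|\le3\epsilon/4$ during the next $2L$ moves.

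For each value of $\sigma_j$, define a probability $Q_{\sigma_j}$ on words of $2L$ moves by giving the move $-$ the conditional probability $X^{a-}\cdot\phi(y+s^a)$. Both moves have conditional probability bounded below. By (11) and Step 4, any word $\omega$ of length at most $2L$ multiplies the value of $K_\sigma$ by at least $e^{-O(\eta)}Q_{\sigma_j}(\omega)$.

We next separate $Q_1$ from $Q_{-1}$. Write $X=X^{a-}$ and $z=\phi(y+s^a)$. Since $X(1)=X(2)$, the derivative of $X\cdot z$ with respect to $\tau$ is
$$(z\cdot\mathbf f)\big(X(1)-X\cdot z\big)+O(\epsilon^2).$$
The first factor is bounded away from zero by (9), and the second by (11).

Under either measure, with probability $1-o(1)$, the first $\lfloor L/2\rfloor$ moves include at least $c_1L$ moves $+$. After any such prefix, (13) shows that the values of $\tau$ for the two signs stay at least $c_2\epsilon$ apart. The conditional probabilities then differ by at least $c_3\epsilon$, so their Hellinger affinity is at most $(1-c_3^2\epsilon^2)^{1/2}$. Therefore
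$$\sum_{\omega\in\{+,-\}^L}\sqrt{Q_1(\omega)Q_{-1}(\omega)}\le o(1)+(1-c_3^2\epsilon^2)^{L/4}\le1-2c_0.\tag{15}$$

Let $\Omega$ be the set of words of length at most $2L$ that end at the first move $-$ after position $L$. This set is prefix-free and has probability $1-o(1)$ under both measures. The sum of $\min\{Q_1,Q_{-1}\}$ over $\Omega$ is at most the left side of (15). Hence
$$\sum_{\omega\in\Omega}\max\{Q_1(\omega),Q_{-1}(\omega)\}\ge1+c_0.$$

By (14), the factors by which the words of $\Omega$ multiply the value of $\pi$ sum to at most $e^{O(\eta)}$, whatever the earlier history. So for some $\omega\in\Omega$ and some $\sigma_j$, the ratio of the value of $K_\sigma$ to that of $\pi$ grows by a factor of at least $e^{-O(\eta)}(1+c_0)$. Since $c_0$ does not depend on $\eta$, we can fix $\eta$ so that this factor is at least $1+c_0/2$.

*Step 6: all blocks.* Visit the sites in order of nondecreasing $v$, choosing $\omega$ and $\sigma_j$ at each site as in Step 5. One initial move along the floor takes $0$ to the first site, and changes the log ratio of values by $O(1)$.

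Each block ends on the floor, at a point determined by the choices already made. A translation along $\mathbf f$ of length at most $5\epsilon$ takes this point to the start of the next block, and lowers the log ratio by at most $O(\epsilon)$.

After at most $N(2L+1)$ periods, the log ratio is at least $\frac12N\log(1+c_0/2)-O(1)$. Choose $\epsilon$ to be a constant multiple of $n^{-1/(2k-1)}$ such that $N(2L+1)\le n$, and fill the remaining periods with $x_t=\mathbf 1$. Then $N$ is of order $n^{(2k-3)/(2k-1)}=n^\gamma$. ■

Interval policies have a second natural extension. Given a compact convex set of portfolios, its *cheapest-trade policy* moves from $b_t$ to a maximizer of $w(b_t,\cdot)$ over the set. Theorem 2(a) fails for these policies.

**Theorem 4** *Let $m=4$ and $\lambda_i=\lambda$ for all $i$. There are constants $\lambda_0,c_*>0$, a finite set of positive price relative vectors, and a one-parameter family of segments in a compact subset of the open simplex, with the following property. For $0<\lambda\le\lambda_0$, all large $n$ and every policy $\pi$, there is a market sequence from the finite set on which the cheapest-trade policy of one of the segments has wealth at least $e^{c_*n}S_n^\pi$.*

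**Proof:** Put $d=(2,1,-1,-2)$ and $u(\tau)=(\mathbf 1+\tau d)/4$. Let
$$\xi^1=(-4,8,-4,0)/10,\qquad\xi^2=(4,-5,1,0)/10.$$

We first compute the correction. Let $b$ lie in a small fixed neighborhood of $(\mathbf 1+\xi^i)/4$, where $i=1$ or $2$. For $\tau$ near $0$, the first three coordinates of $u(\tau)-b$ have signs $\pm(+,-,+)$, and $d(1)-d(2)+d(3)=0$. Near $0$, the convex function $\|u(\tau)-b\|_1$ therefore equals a constant plus $|(1-2\tau)/4-b(4)|$.

By (1), $(1-w(b,u(\tau)))/\lambda=\|u(\tau)-b\|_1+O(\lambda)$. So any maximizer $T(b)$ of $w(b,u(\tau))$ over $|\tau|\le1/2$ satisfies
$$1-2T(b)=4b(4)+O(\lambda).\tag{16}$$
Near this point only two vectors $c$ can be active in (2), and they have $c\cdot d=\pm2\lambda$. Thus $w$ is locally the minimum of a strictly increasing and a strictly decreasing function of $\tau$. The maximizer is unique, and hence continuous in $b$.

Let $\epsilon$ be small and $\lambda\le\epsilon^2$. Put $x^i=\mathbf 1+\xi^i-\epsilon d$ for $i=1,2$, and let $x^3,x^4$ be these two vectors with their coordinates reversed. The four vectors have average $\mathbf 1$. For $\tau\in I=[-50\epsilon,50\epsilon]$,
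$$x^i\cdot u(\tau)=1+\kappa_i\tau+O(\epsilon^2),\qquad(\kappa_1,\dots,\kappa_4)=\big(\tfrac1{10},\tfrac1{20},-\tfrac1{10},-\tfrac1{20}\big).$$

Reversal of coordinates sends $u(\tau)$ to $u(-\tau)$. By this symmetry and (16), the move $x^i$ followed by the correction takes $u(\tau)$ to $u(F_i(\tau))$, where $F_i$ is continuous and
$$F_i(\tau)=(1+|\kappa_i|/2)\,\tau-\epsilon\operatorname{sgn}\kappa_i+O(\epsilon^2).\tag{17}$$
Since $50|\kappa_i|/2>1$, we have $F_i(I)\supseteq I$.

Draw $i_3,\dots,i_n$ independently and uniformly from $\{1,2,3,4\}$, and put $x_t=x^{i_t}$. Set $\tau_{n+1}=0$. Working backwards, let $\tau_t$ be the least point of $I$ with $F_{i_t}(\tau_t)=\tau_{t+1}$. Then $\tau_{t+1}$ is independent of $i_t$. By (17) and the symmetry of the $\kappa_i$,
$$\mathbf E[\kappa_{i_t}\tau_t]=\epsilon\,\mathbf E\,\frac{|\kappa_{i_t}|}{1+|\kappa_{i_t}|/2}+O(\epsilon^2)\ge\frac{\epsilon}{15}+O(\epsilon^2).$$
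Each trade costs $O(\lambda)=O(\epsilon^2)$ in log wealth. For small $\epsilon$, holding $u(\tau_t)$ thus earns expected log return at least $\epsilon/20$ per period after costs. By Jensen's inequality, $\pi$ earns at most $0$ in each of these periods.

It remains to obtain $\tau_3$ by choosing the segment. Fix a small $\alpha>0$, before choosing $\epsilon$, and take the segments $u([-\alpha,a])$ with $\alpha/2\le a\le3\alpha/2$. Each contains $b_1=u(0)$ and, for small $\epsilon$, all of $u(I)$.

The move $x_1=\mathbf 1+2\alpha d$ takes $b_1$ to $u(2\alpha)$. For small $\lambda$, the active vector in (2) along the segment is $c=\mathbf 1-\lambda\operatorname{sgn}d$. Since $c\cdot d<0$, the correction is to $u(a)$.

The move $x_2=(\mathbf 1+\xi^1)/(\mathbf 1+\alpha d)$ then produces a portfolio $b$ near $(\mathbf 1+\xi^1)/4$, with
$$4b(4)=\frac{1-2a}{(1-2\alpha)\big(1+(a-\alpha)\,x_2\cdot d/4\big)}.$$
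For small $\alpha$ we have $x_2\cdot d>0$. The expression is then strictly decreasing in $a$, equals $1$ at $a=\alpha$, and does not involve $\epsilon$. By (16) and continuity, $T(b)$ takes every value in $I$ as $a$ varies, once $\epsilon$ is small.

Fix such an $\epsilon$ and put $\lambda_0=\epsilon^2$. For every outcome, the policy of some segment holds $u(\tau_t)$ at all dates $3\le t\le n$. Its expected advantage over $\pi$ in log wealth is at least $\epsilon n/20-O(1)$, and some outcome attains at least this expectation. ■

## 5 Conclusion

Under bounded ratios of price relatives, the two-asset universal theorem extends to any number of assets when convexity and nearest points are taken in log-ratio coordinates. No condition on the best set is needed. For $m\ge3$, sets in a ball of radius $\rho$, and $R,\rho>\Lambda$, the minimax regret is $n^{(2m-5)/(2m-3)}$ up to a factor $O(\log^2n)$. Theorem 4 shows that convexity in the portfolio weights does not by itself suffice for an individual-sequence result.

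Several questions remain. Interval policies are nearly optimal in two-asset IID markets (see Iyengar, 2005, Theorem 1), but we do not claim the same for convex policies when $m\ge3$. Lemma 3 uses compactness, so Theorem 2(a) gives no explicit rate for unbounded sets when $m\ge3$. Our policy is not computationally efficient. Finally, we do not know whether cheapest-trade policies admit a universal result with three assets.
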